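\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[marginratio=1:1,height=600pt,width=460pt,tmargin=100pt]{geometry}
\usepackage{hyperref}
\usepackage[capitalise]{cleveref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\wt}{wt}
\DeclareMathOperator{\Sens}{Sens}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\title{The Price of Equivariance in Flow-Based Generative Models via Cohomological Obstructions}
\author{Claude}
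\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For an invariant target, averaging a vector field over the symmetry group raises neither its score or flow matching loss nor its Lipschitz constant. This suggests that equivariance costs nothing. We prove that every symmetry has a cost. Let $G\subset O(k)$ be any nontrivial compact group, acting on clouds of $m$ points in $\R^k$, and let $d=km$. We construct invariant targets that a local non-equivariant rule generates exactly, and that a flow with a dimension-free Lipschitz constant generates to any fixed Wasserstein-1 ($\W_1$) accuracy per coordinate. Every equivariant generator that reaches a small constant accuracy has Lipschitz constant of order at least $\sqrt d$, whatever its architecture and latent representation. This order is optimal. Equivariant generators with bounded range of influence also fail, even if they are discontinuous. Consequently, Lipschitz-constrained flow matching with data augmentation, or with infinite data, can fail although its model class contains an accurate flow. For groups that grow with $d$, we bound the cost by the Gaussian width of the group, and give sign-flip groups for which every accurate equivariant sampler is chaotic. The main proof stores a Chern class of the group action in a high-dimensional expander, where it survives errors in a constant fraction of the coordinates.
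\end{abstract}

\section{Introduction}
Score-based generative models (SGMs) \cite{song} and flow matching \cite{lipman} turn Gaussian noise into data by integrating a learned vector field. When the target is invariant under a group $G$, the field is often constrained to be $G$-equivariant \cite{kohler,hoogeboom,klein}. Some successful systems omit this constraint \cite{af3}, and recent work reports gains from breaking the symmetry on purpose \cite{zhou,honore}. It is natural to ask whether the constraint can lose anything when the symmetry of the target is exact.

Chen, Katsoulakis and Zhang \cite{ckz} give a strong reason to expect that it cannot. Their Wasserstein Uncertainty Propagation (WUP) theorem bounds the $\W_1$ error of a flow by $e^{A}$ times a path-space divergence, where $A$ is the Lipschitz constant of the learned field multiplied by the time horizon. They show that group averaging does not increase $A$, and that it lowers the loss by exactly the deviation from equivariance. Along a fixed symmetric path from noise to data, equivariant fields are therefore always at least as good.

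A generative model only has to reach the right endpoint, and its intermediate laws need not be symmetric. The comparison of generated distributions thus rests on a further question.
\begin{quote}
\emph{If an invariant target can be generated with a moderate Lipschitz constant, can it be generated equivariantly with a comparable one?}
\end{quote}
For regression the answer is yes, by averaging. Averaging a generator, however, changes its law. We show that the answer for generation is no, for every nontrivial compact group of orthogonal matrices, and we determine the order of the loss. Our targets lie in a ball of radius $O(\sqrt d)$, so an error $\epsilon\sqrt d$ means accuracy $\epsilon$ per coordinate. The contributions are as follows.

\paragraph{1. A separation for every group (\Cref{sec:main}).}
For each nontrivial compact $G\subset O(k)$, we construct invariant laws $\pi$ on $\R^d=(\R^k)^m$ that have unconstrained generators with dimension-free Lipschitz constants at every fixed accuracy. In contrast, every equivariant map $F$ of Gaussian noise $\gamma$ satisfies
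\begin{equation}\label{eq:intro}
\W_1(F_*\gamma,\pi)+\Lip(F)\ge c\sqrt d .
\end{equation}
This includes a single reflection, all finite groups, and rotations of labeled point clouds. The bound also holds with a moment of the Jacobian in place of $\Lip(F)$. A second bound covers local architectures with arbitrary weights.

\paragraph{2. Consequences for SGMs, flow matching and augmentation (\Cref{sec:flows}).}
On these targets, equivariant ODE models need $A\ge\frac12\log d-O(1)$, as do SDE models with bounded total noise. Unconstrained flows need only $A=O(1)$. Below the threshold, the exact minimizer of the augmented loss fails, and the WUP bound is of trivial order along every symmetric path. No Lipschitz student with constant $o(\sqrt d)$ can imitate the optimal transport map or any other equivariant teacher.

\paragraph{3. Matching upper bounds and large groups (\Cref{sec:upper,sec:large}).}
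Any generator can be made equivariant at a cost controlled by the Gaussian width $\omega(G)$. This shows that $\sqrt d$ in \eqref{eq:intro} is optimal. The order $\log d$ for flows is also optimal. We extend the lower bound to translations. We then give sign-flip groups for which equivariance increases the average sensitivity to noise by the full factor $\omega(G)\asymp\sqrt d$.

\subsection{Related work}
\paragraph{Symmetry-preserving generative models.}
Equivariant generators have invariant laws \cite{kohler,birrell}, and equivariant transport maps exist under mild conditions \cite{bose}. Benefits of equivariance are proved for regression in \cite{elesedy} and for score and flow matching losses in \cite{ckz}. These results are compatible with ours, and we use the decomposition of \cite{ckz} in \Cref{sec:flows}. Zhou et al.\ \cite{zhou} argue for training on canonical representatives and randomizing the output. Tahmasebi and Weber \cite{tahmasebi} count the evaluations needed to symmetrize a model by averaging. We know of no earlier work that separates all equivariant generators from unconstrained ones at constant error per coordinate.

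\paragraph{Lower bounds for generators.}
Multimodal targets force large Lipschitz constants \cite{salmona}, and disorder chaos rules out stable samplers \cite{ams}. Such arguments do not distinguish equivariant models from others. For weakly log-concave targets the standard flows are well behaved \cite{kimmilman,stephanovitch}. Topological obstructions are known for continuous canonicalization \cite{dym} and for geometric autoencoders \cite{esmaeili}. Here the obstruction must meet two further requirements. It must survive an error of order $\sqrt d$, and it must occur in a distribution that is a local function of independent noise.

\paragraph{Origins of the method.}
The target is a classical analogue of the group-cohomology models of symmetry-protected topological phases \cite{cglw}. Symmetry and expansion were combined to obstruct shallow quantum circuits in \cite{bravyi}. The descent through small cochains in \Cref{prop:obstruction} follows Gromov's proof of topological overlap \cite{gromov,dkw}. We use the cosystolic expanders of \cite{ek,km,dd} as a black box. The Gaussian estimates use the Maurey--Pisier rotation argument \cite{pisier}.

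\subsection{Organization}
\Cref{sec:background} fixes notation. \Cref{sec:main} states the separation theorem, and \Cref{sec:flows} applies it to flows. \Cref{sec:upper} proves the upper bounds, and \Cref{sec:large} treats groups that grow with the dimension. The separation theorem is proved in \Cref{sec:proofs}. \Cref{sec:conclusion} discusses limitations and open questions.

\section{Background}\label{sec:background}
We write $|\cdot|$ for the Euclidean norm, and $\norm{\cdot}_2$ and $\norm{\cdot}_{\rm F}$ for the operator and Frobenius norms. The standard Gaussian measure in any dimension is $\gamma$, and $Z\sim\gamma$. A group $G\subset O(k)$ acts on $(\R^k)^m$ by acting on every point.

\begin{definition}
A \emph{generator} is a measurable map $F:\R^D\to\R^d$. Its error for the target $\pi$ is $\err(F)=\W_1(F_*\gamma,\pi)$. It is \emph{equivariant} if $F(gz)=gF(z)$ for some orthogonal action of $G$ on $\R^D$. When $\R^d=(\R^k)^m$, it has \emph{range} at most $R$ if $\R^D$ is an orthogonal sum of $m$ blocks, each of which influences at most $R$ output points. For an equivariant generator, the blocks must be $G$-invariant subspaces.
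\end{definition}
The latent dimension and the latent action are unrestricted. A message-passing sampler on a bounded-degree graph has bounded range if its total number of rounds is bounded, whatever its weights.

A \emph{flow-based model} is the equation
\begin{equation}\label{eq:flow}
dx_t=\bb(x_t,t)\,dt+\sigma(t)\,dW_t,\qquad x_0\sim\gamma,\quad 0\le t\le T,
\end{equation}
where $\sigma$ is scalar and may vanish, and $\bb(0,\cdot)$ is integrable. We denote the law of $x_T$ by $\nu_\bb$, and put
\[
A(\bb)=\int_0^T\Lip(\bb(\cdot,t))\,dt,\qquad V=1+\int_0^T\sigma(t)^2dt .
\]
The group average of a map or vector field is $S_G^E[F](x)=\int_G g^{-1}F(gx)\,dg$, with Haar probability measure. It is equivariant, and its Lipschitz constant is at most that of $F$.

For $0<\theta\le1$, let $Z^\theta=Z\cos\theta+Z'\sin\theta$, where $Z'$ is an independent copy of $Z$. Define
\[
P_\theta F(z)=\E[F(Z^\theta)\mid Z=z],\qquad \Sens_\theta(F)=\E|F(Z)-F(Z^\theta)| .
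\]
The operator $P_\theta$ preserves equivariance. By Jensen's inequality, $\E|F-P_\theta F|\le\Sens_\theta(F)$.

\begin{lemma}\label{lem:smooth}
\begin{enumerate}
\item If $F$ is bounded, then $\Lip(P_\theta F)\le\sup|F|/\theta$.
\item If $F$ is locally Lipschitz, then $\Sens_\theta(F)\le\theta\,\E\norm{\nabla F}_{\rm F}$.
\item If $F$ is the bounded gradient of a convex function, then $\Sens_\theta(F)\le\theta\,\E\langle Z,F(Z)\rangle$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part 1 follows from $\nabla P_\theta F(z)v=\cot\theta\,\E[F(z\cos\theta+Z'\sin\theta)\langle Z',v\rangle]$. For Part 2, integrate along $\alpha\mapsto Z^\alpha$, whose derivative is a standard Gaussian vector independent of $Z^\alpha$. In Part 3, the Jacobian of $P_\alpha F$ is symmetric and positive semidefinite. Gaussian integration by parts gives
\[
\E\norm{\nabla P_\alpha F}_{\rm F}\le\E\operatorname{div}P_\alpha F=\cos\alpha\,\E\langle Z,F(Z)\rangle .
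\]
Apply Part 2 to $P_\alpha F$ and let $\alpha\to0$.
\end{proof}

\section{A separation theorem for equivariant generators}\label{sec:main}

\begin{theorem}[The price of equivariance]\label{thm:main}
Let $G\subset O(k)$ be a nontrivial compact group. There are constants $c,C>0$ and $(A_\epsilon)_{0<\epsilon<1}$, depending only on $G$, such that the following holds for infinitely many $m$. There is an $O(k)$-invariant law $\pi$ on $\R^d=(\R^k)^m$, under which every point has norm at most $C$, with these properties.
\begin{enumerate}
\item The law $\pi$ is generated exactly by a generator of range at most $C$. For every $\epsilon\in(0,1)$, there is a deterministic flow with $A(\bb)\le A_\epsilon$ and $\W_1(\nu_\bb,\pi)\le\epsilon\sqrt d$.
\item Every locally Lipschitz $G$-equivariant generator satisfies
\begin{equation}\label{eq:main}
\err(F)+\big(\E\norm{\nabla F(Z)}_2^{2k+1}\big)^{1/(2k+1)}\ge c\sqrt d .
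\end{equation}
\item Let $F$ be a $G$-equivariant generator with $\err(F)\le c\sqrt d$. Then its range is at least $c\sqrt{d/\log d}$. If $F$ is locally Lipschitz, then also $\E\norm{\nabla F(Z)}_2\ge c\,d^{1/(4k+2)}$.
\end{enumerate}
\end{theorem}
The flow map in Part 1 is $e^{A_\epsilon}$-Lipschitz, uniformly in $d$. Part 2 contains \eqref{eq:intro}. The last assertion shows that even the mean of the local Lipschitz constant grows polynomially.

Before the applications, we describe the mechanism for $G=\{\pm1\}$. This description is not used in the proof.
\begin{itemize}
\item Put an independent, rotation-invariant complex number $y_v$ on each vertex of an expander, and choose a square root of each at random. The data consist of the $y_v$ and of one bit per edge, which records whether the two roots agree along the segment from $y_u$ to $y_v$. This law is locally generated and invariant under $y\mapsto-y$.
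\item The data determine the roots up to one global sign. By expansion, they still do so approximately after a small fraction of the data is corrupted.
\item By Gaussian concentration, an accurate generator with $\Lip(F)\ll\sqrt d$ maps a whole two-dimensional sphere of noise vectors close to the support of $\pi$. The sphere is simply connected, so the global sign can be chosen consistently on it.
\item If $F$ is odd, the antipodal map must multiply the roots by $i$ or by $-i$. Applying it twice multiplies them by $-1$, which is impossible.
\end{itemize}
For simply connected groups such as $SU(2)$, there is no double cover to exploit. The general proof replaces square roots by a Chern class, and graphs by high-dimensional expanders.

\begin{remark}
The singularity of $\pi$ plays no role. Convolving it with $\mathcal N(0,c^2I/4)$ moves it by at most $c\sqrt d/2$. The lower bounds therefore also hold, with $c/2$ in place of $c$, for a target with a smooth positive density.
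\end{remark}

\section{Lower bounds for flow-based models}\label{sec:flows}
In this section, $G$, $\pi$ and $c$ are as in \Cref{thm:main}. For a field $\bv$ and marginals $\rho=(\rho_t)$, let
\[
\mathcal J(\bb)=\int_0^T\!\!\int|\bb-\bv|^2\,d\rho_t\,dt .
\]
We call $(\bv,\rho)$ \emph{symmetric} if $\bv$ is equivariant and every $\rho_t$ is invariant. Up to constants, the standard score and flow matching objectives have this form. They are symmetric both at the population level and for fully augmented samples.

\begin{corollary}[SGMs and flow matching]\label{cor:flows}
Suppose that $e^A\sqrt V\le c\sqrt d/2$. Let $\mathcal B$ be a class of fields with $A(\bb)\le A$ that is closed under $S_G^E$, for example the class of all such fields.
\begin{enumerate}
\item Every equivariant $\bb\in\mathcal B$ has $\W_1(\nu_\bb,\pi)\ge c\sqrt d/2$.
\item Let $(\bv,\rho)$ be symmetric, with $\rho_t$ of full support for almost every $t$. If $\bb$ minimizes $\mathcal J$ over $\mathcal B$ and $\mathcal J(\bb)<\infty$, then $\W_1(\nu_\bb,\pi)\ge c\sqrt d/2$.
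\item Let $\rho_t$ be the marginals of a solution of $dy_t=\bv(y_t,t)dt+\sigma(t)dW_t$, with $(\bv,\rho)$ symmetric and $\rho_T=\pi$. Then every $\bb\in\mathcal B$ satisfies
\begin{equation}\label{eq:wup}
e^A\Big(\W_1(\gamma,\rho_0)+\sqrt{T\mathcal J(\bb)}\Big)\ge c\sqrt d/2 .
\end{equation}
\end{enumerate}
\end{corollary}
The left side of \eqref{eq:wup} is the WUP bound of \cite{ckz}.
\begin{proof}
For Part 1, replace $\int_0^t\sigma\,dW$ by the step function that agrees with it on a finite grid. Write its jumps as $s_iZ_i$, and put $Z_0=x_0$. The terminal state becomes an equivariant function of $(Z_0,Z_1,\dots)$. By Gr\"onwall's and the Cauchy--Schwarz inequalities, it is $e^A(1+\sum s_i^2)^{1/2}=e^A\sqrt V$-Lipschitz. Its error is at least $c\sqrt d/2$ by \eqref{eq:main}. As the grid is refined, it converges to $x_T$ in $L^1$, again by Gr\"onwall's inequality.

For a symmetric pair, $S_G^E$ is an orthogonal projection in $L^2(\rho)$, and it fixes $\bv$. As in \cite{ckz},
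\begin{equation}\label{eq:dfe}
\mathcal J(\bb)=\mathcal J(S_G^E[\bb])+\norm{\bb-S_G^E[\bb]}^2_{L^2(\rho)} .
\end{equation}
For a minimizer the last term vanishes. By continuity and full support, $\bb(\cdot,t)$ is then equivariant for almost every $t$. Part 2 follows from Part 1.

For Part 3, solve \eqref{eq:flow} with drift $\bar\bb=S_G^E[\bb]$, the same Brownian motion as $y$, and optimally coupled initial points. Then
\[
|x_T-y_T|\le e^A\Big(|x_0-y_0|+\int_0^T|\bar\bb-\bv|(y_t,t)\,dt\Big).
\]
By \eqref{eq:dfe}, the expectation is at most the left side of \eqref{eq:wup}. Apply Part 1 to $\bar\bb$.
\end{proof}

\begin{remark}
Take $\sigma=0$, $A=A_\epsilon$ and $d$ large, and let $\mathcal B$ be the full class. It contains a field with error $\epsilon\sqrt d$. Yet the field selected by exact flow matching has error at least $c\sqrt d/2$, however small $\epsilon$ is and however many samples are used. No architectural constraint is involved here. The symmetry of the objective suffices.
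\end{remark}

\begin{corollary}[Distillation]\label{cor:distill}
Let $F_0$ be an almost everywhere equivariant generator with law $\pi$. Every $L$-Lipschitz map $F$, equivariant or not, satisfies $\E|F(Z)-F_0(Z)|\ge c\sqrt d-L$.
\end{corollary}
\begin{proof}
By Jensen's inequality, $\err(S_G^E[F])\le\E|S_G^E[F]-F_0|\le\E|F-F_0|$. Apply \eqref{eq:main} to $S_G^E[F]$.
\end{proof}
This applies to every construction of transport maps that commutes with orthogonal changes of coordinates. Examples are the Brenier map \cite{brenier} and, whenever it exists, the probability flow map \cite{kimmilman}.

\section{Matching upper bounds}\label{sec:upper}
For a compact group $G\subset O(d)$, define the normalized Gaussian width
\[
\omega(G)=d^{-1/2}\,\E\max_{g\in G}\langle U,g\rangle ,
\]
where $U$ is a $d\times d$ standard Gaussian matrix. For finite groups, $\omega(G)\le\sqrt{2\log|G|}$. For $G\subset O(k)$ acting on $(\R^k)^m$, we have $\omega(G)\le k$. Indeed, $\langle U,g\otimes I_m\rangle=\sqrt m\langle U',g\rangle\le\sqrt d\norm{U'}_{\rm F}$ for a $k\times k$ standard Gaussian matrix $U'$.

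\begin{theorem}[Equivariant replacement]\label{thm:upper}
Let $G\subset O(d)$ be compact, and let $\pi$ be $G$-invariant and supported in the ball of radius $B\sqrt d$. Let $F:\R^d\to\R^d$ be $L$-Lipschitz. Assume $B,L\ge1$ and $0<\epsilon<1$.
\begin{enumerate}
\item There is an equivariant generator $F_1$ on $d+1$ copies of $\R^d$ with $\err(F_1)\le2\err(F)$ and $\Sens_\theta(F_1)\le L(1+2\omega(G))\,\theta\sqrt d$ for all $\theta$.
\item There is an equivariant generator $F_2$ with
\[
\err(F_2)\le2\err(F)+\epsilon\sqrt d,\qquad\Lip(F_2)\le BL(1+2\omega(G))\sqrt d/\epsilon .
\]
\item There is an equivariant deterministic flow with $\W_1(\nu_\bb,\pi)\le2\epsilon\sqrt d$ and $A(\bb)\le\log(1+B^2d/\epsilon^2)$.
\end{enumerate}
\end{theorem}
For the targets of \Cref{thm:main} and any small fixed accuracy per coordinate, the optimal orders are therefore as follows.
\begin{center}
\begin{tabular}{lcc}
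 & Unconstrained & Equivariant\\ \hline
Lipschitz constant of the generator & $O(1)$ & $\Theta(\sqrt d)$\\
$A(\bb)$ for a deterministic flow & $O(1)$ & $\Theta(\log d)$
\end{tabular}
\end{center}
\begin{proof}
Translate $F$ so that it has the same mean as $\pi$. This at most doubles its error, and the new mean is fixed by $G$. Put $F_g(z)=gF(g^{-1}z)$. The Gaussian Poincar\'e inequality gives $\operatorname{Cov}F(Z)\preceq L^2I$, so
\[
\E|F_g(Z)-F_h(Z)|\le L\,\E|(g^{-1}-h^{-1})Z|+\E|(g-h)(F(Z)-\E F)|\le2L\norm{g-h}_{\rm F}.
\]
Let $g(U)$ maximize $\langle U,g\rangle$ over $G$. Outside an invariant null set the maximizer is unique, and it is the gradient of the convex function $U\mapsto\max_g\langle U,g\rangle$. It satisfies $g(hU)=hg(U)$. By \Cref{lem:smooth}, $\E\norm{g(U)-g(U^\theta)}_{\rm F}\le\theta\,\omega(G)\sqrt d$.

Set $F_1(U,Z)=F_{g(U)}(Z)$, and $F_1=0$ on the null set. This map is equivariant. Its law is a mixture of the laws $g_*F_*\gamma$, which all have the same distance to $\pi$. Changing first $Z$ and then $U$ gives the sensitivity bound in Part 1.

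For Part 2, project $F_1$ onto the ball of radius $B\sqrt d$, which increases neither error nor sensitivity. Then apply $P_\theta$ with $\theta=\epsilon/(L(1+2\omega(G)))$ and use \Cref{lem:smooth}.

For Part 3, let $\Psi_0$ be the Brenier map from $\gamma$ to $\pi$. It is equivariant by uniqueness, and $\E\langle Z,\Psi_0(Z)\rangle\le Bd$. Put $\Psi=P_\theta\Psi_0+\epsilon\,\mathrm{id}$ with $\theta=\epsilon/(B\sqrt d)$. By \Cref{lem:smooth}, $\err(\Psi)\le2\epsilon\sqrt d$, and $\nabla\Psi$ is symmetric with eigenvalues in $[\epsilon,\Lambda]$, where $\Lambda=\epsilon+B^2d/\epsilon$. The diffeomorphisms $(1-t)\,\mathrm{id}+t\Psi$ are the flow of an equivariant field. Its Jacobian is symmetric, with eigenvalues $(\lambda-1)/(1+t(\lambda-1))$ for $\lambda\in[\epsilon,\Lambda]$. This expression increases with $\lambda$. Integrating its absolute value at the two endpoints gives $A(\bb)\le\log\Lambda+\log(1/\epsilon)$.
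\end{proof}

\section{Groups that grow with the dimension}\label{sec:large}
\subsection{Translations}
\begin{corollary}\label{cor:shift}
For infinitely many $d$, there is a law on $\R^d$ that is invariant under cyclic shifts and has the following properties. For each $\epsilon>0$, it has a generator with error $\epsilon\sqrt d$ whose Lipschitz constant depends only on $\epsilon$. Every shift-equivariant generator satisfies $\err(F)+\Lip(F)\ge c\sqrt d$, with an absolute $c>0$.
\end{corollary}
\begin{proof}
Apply \Cref{thm:main} to $\{\pm I\}\subset O(2)$. It gives a random $y\in\CC^m$ whose law is invariant under multiplication by unit complex numbers. Let $d=4m+2$. In orthonormal Fourier coordinates, $\R^d=\R\oplus\CC^{2m}\oplus\R$, and the shift multiplies $\hat x_l$ by $\zeta^l$ for a primitive $d$-th root of unity $\zeta$. Take independent uniform phases $\xi_i$, and set
\[
\hat x_{2i-1}=\xi_i,\qquad\hat x_{2i}=\xi_iy_i\qquad(1\le i\le m),
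\]
with both real coordinates equal to zero. The shift replaces $(\xi_i,y_i)$ by $(\zeta^{2i-1}\xi_i,\zeta y_i)$, so the law is invariant. A uniform phase is a Lipschitz function of one Gaussian variable, and multiplication is Lipschitz on bounded discs. Part 1 of \Cref{thm:main}, with each output projected onto a disc, therefore gives the unconstrained generators.

Let $\Pi$ be the projection onto the disc of radius $\max(C,1)$. The map $x\mapsto(\Pi(\hat x_{2i})\overline{\Pi(\hat x_{2i-1})})_i$ has bounded Lipschitz constant and recovers $y$. It changes sign under the shift by $d/2$. Compose $F$ with this map and apply \eqref{eq:main}.
\end{proof}
By \Cref{thm:upper}, this bound is optimal up to a factor $O(\sqrt{\log d})$.

\subsection{Sign flips and average sensitivity}
For a fixed group, \Cref{thm:upper} shows that equivariance raises the average sensitivity only by a constant factor. For large groups it can force chaos. Here the noise consists of copies of the data representation, as in \eqref{eq:flow}.

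\begin{theorem}[Equivariance can force chaos]\label{thm:chaos}
There is an absolute $C$ such that, for all large multiples $d$ of $6$, there is a group $G\subset\{\pm1\}^d$ of sign flips with the following properties. Let $\pi$ be uniform on the orbit of $(1,\dots,1)$.
\begin{enumerate}
\item The law $\pi$ is generated from independent signs, with each coordinate a product of three signs and each sign used six times.
\item Every measurable equivariant $F:(\R^d)^K\to\R^d$, for any $K$, satisfies
\[
\err(F)+\Sens_\theta(F)\ge\sqrt d/6\qquad\text{at }\theta=C/\sqrt d .
\]
\end{enumerate}
\end{theorem}
Smoothing the signs in Part 1 gives accurate generators with dimension-free Lipschitz constants. Their sensitivity at this angle is $O(1)$. Since $\omega(G)\le\sqrt{2d}$, the factor $\omega(G)$ in Part 1 of \Cref{thm:upper} is attained up to a constant.
\begin{proof}
By \cite{gallager}, there is a $(d/2)\times d$ matrix $Q$ over $\F_2$, with three ones per column and six per row, whose kernel has minimum Hamming weight $w\ge c_0d$. Let $G$ consist of the sign vectors $(-1)^v$ with $v$ in the row space of $Q$. Then $|G|\le2^{d/2}$, and Part 1 holds.

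We first bound the error of any law that is invariant under all sign flips. A Hamming ball of radius $d/20$ has at most $2^{0.29d}$ elements. Hence a uniform sign vector differs from every element of $G$ in at least $d/20$ places, with probability $1-o(1)$. A coordinate that is zero or has the wrong sign contributes at least one to the squared distance. The error is thus at least $\sqrt d/5$ for large $d$.

We may clip $F$ to $[-1,1]^d$. Expand its $i$-th coordinate in Hermite monomials. A sign vector $s$ multiplies such a monomial by $\prod_{l\in I}s_l$, where $I$ is the set of coordinates in which its degree, summed over the copies, is odd. By equivariance, the indicator of $I\triangle\{i\}$ lies in $\ker Q$ for every monomial that occurs. So either $I=\{i\}$, or the degree is at least $w-1$.

Let $F'$ collect the terms with $I=\{i\}$. Then $P_\theta F'$ is equivariant under all sign flips, and
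\[
\E|P_\theta F-P_\theta F'|\le(\cos\theta)^{w-1}\sqrt d\le e^{-(w-1)\theta^2/2}\sqrt d\le\sqrt d/30
\]
when $C$ is large. Therefore $\sqrt d/5\le\err(P_\theta F')\le\sqrt d/30+\Sens_\theta(F)+\err(F)$.
\end{proof}

\section{Proofs of theoretical results in \Cref{sec:main}}\label{sec:proofs}
The group $G$ is finite or contains a circle, so it has an element $\tau$ of prime order $p$. Let $H=\langle\tau\rangle$. The lower bounds will use only $H$-equivariance. Let $j\ge1$ be the number of eigenvalues of $\tau$ different from $1$, with multiplicity, and set
\[
n=2j,\qquad r=k-j+1,\qquad Y=\CC^{k\times r}\cong(\R^k)^{2r},\qquad\Sigma=\{y\in Y:\operatorname{rank}y<r\}.
\]
The set $\Sigma$ is closed, algebraic and $U(k)$-invariant, and it has real codimension $n\ge2$. All cochains have coefficients in $\F_p$. The weight $\wt(\phi)$ is the number of faces on which $\phi$ is nonzero. Constants depend only on $k$, $j$ and $p$.

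\subsection{Tools from topology}
\paragraph{Cosystolic expanders.}
We use the following theorem, due to Evra and Kaufman \cite{ek} for $p=2$ and extended to general coefficients in \cite{km,dd}. There are $\Delta,\kappa\ge1$, $\mu\in(0,1)$ and connected $n$-dimensional simplicial complexes $X$, with arbitrarily large numbers $N$ of vertices, in which each vertex lies in at most $\Delta$ faces and the following hold for $0\le i\le n-1$. Every $i$-cocycle of weight at most $\mu N$ is a coboundary. Every $i$-cochain $\psi$ differs from a cocycle on at most $\kappa\wt(\delta\psi)$ faces. (The weighted norms in these references are equivalent to normalized counting, because the degree is bounded.) Combining the two properties, for $1\le i\le n-1$ and any $i$-cochain $\phi$,
\begin{equation}\label{eq:fill}
\delta\phi=0,\ \ \wt(\phi)\le\mu N\quad\Longrightarrow\quad\phi=\delta\psi\ \text{ for some $\psi$ with }\wt(\psi)\le\kappa\wt(\phi).
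\end{equation}

\paragraph{The obstruction cocycle.}
The space $Y\setminus\Sigma$ retracts onto the Stiefel manifold of unitary $r$-frames in $\CC^k$. It is $(n-2)$-connected, and $H_{n-1}(Y\setminus\Sigma;\mathbb Z)=\mathbb Z$. Suppose that an oriented $n$-cell is mapped into $Y$ and that its boundary avoids $\Sigma$. Its \emph{index} $\iota$ is the homology class of the boundary, reduced modulo $p$. The index vanishes if the whole cell avoids $\Sigma$. It is unchanged by small perturbations and by the connected group $U(k)$.

We use the classical description of Chern classes \cite[\S\S32, 41]{steenrod}. Let $E$ be a complex vector bundle of rank $k$ over a finite cell complex. If $r$ sections of $E$ are linearly independent over the $(n-1)$-skeleton, then the indices of the $n$-cells form a cocycle, which represents $\pm c_j(E)$ modulo $p$.

\paragraph{General position.}
Map a product of simplices, of total dimension at most $n-1$, into $Y$ by multi-affine interpolation of its vertex values. Suppose that one vertex value has a density, given the others. Then almost surely no point that gives this vertex positive weight is mapped into $\Sigma$. Indeed, solving for that vertex value shows that the bad values form a semialgebraic set of dimension at most $\dim\Sigma+n-1<\dim Y$.

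\paragraph{The test space.}
Let $J$ be the join of $n+1$ copies of $H$. Its points are
\[
u=(t_0h_0,\dots,t_nh_n),\qquad h_l\in H,\quad t_l\ge0,\quad\textstyle\sum_lt_l^2=1,
\]
where $h_l$ is ignored if $t_l=0$. It is an $n$-dimensional, $(n-1)$-connected simplicial complex on which $H$ acts freely. We claim that
\begin{equation}\label{eq:chern}
c_j\big((J\times\CC^k)/H\big)\ne0\quad\text{in }H^n(J/H;\F_p).
\end{equation}
Over the classifying space $BH$, this bundle is a sum of line bundles, of which $j$ are nontrivial. Its $j$-th Chern class is $a_1\cdots a_j\,x^j$, where $x$ generates $H^2(BH;\F_p)$ and each $a_i$ is nonzero modulo $p$. All powers of $x$ are nonzero. The map $H^n(BH;\F_p)\to H^n(J/H;\F_p)$ is injective, because $J$ is $(n-1)$-connected. This proves \eqref{eq:chern}.

\subsection{Construction of the target}
Fix a complex $X$ as above, and order its vertices. Let $y_v$ be independent and uniform in the unit ball of $Y$, one for each vertex, and extend $y$ affinely to the faces. By general position, the $(n-1)$-skeleton avoids $\Sigma$ almost surely. Let $\iota(y)$ be the resulting $n$-cochain of indices.

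Fix a base point $y^*\in Y\setminus\Sigma$. For an $(n-1)$-face $f=(v_0,\dots,v_{n-1})$, let $a^{y^*}(f)$ be the index of the affine simplex $(y^*,y_{v_0},\dots,y_{v_{n-1}})$. It is defined almost surely. The cocycle identity on the cone over an $n$-face gives $\delta a^{y^*}=\iota(y)$. Let $b$ be an independent uniform $(n-2)$-cochain, and put
\begin{equation}\label{eq:a}
a=a^{y^*}+\delta b,\qquad\text{so that}\qquad\delta a=\iota(y).
\end{equation}
We encode $(y,a)$ as a point cloud with three kinds of points.
\begin{itemize}
\item Each vertex $v$ contributes the $2r$ points of $\R^k$ that make up $y_v$.
\item Each $(n-1)$-face $f$ contributes the point $a(f)w_f$. Here $a(f)$ is read as an integer in $\{0,\dots,p-1\}$, and the $w_f$ are independent uniform unit vectors in $\R^k$.
\item We add $m_0$ points equal to zero, where $m_0$ is $2rN$ plus the number of faces of dimensions $n-1$ and $n-2$.
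\end{itemize}
Let $\pi$ be the law of this cloud. All points have norm at most $p$, and $N\le d\le CN$.

\begin{lemma}\label{lem:invariant}
The law $\pi$ is $O(k)$-invariant.
\end{lemma}
\begin{proof}
Given $y$, the cochain $a$ is uniform on the class of $a^{y^*}$ modulo coboundaries. We show that any two base points give the same class almost surely. Suppose first that the segment $[y^*,y^{**}]$ avoids $\Sigma$. By general position, the simplices $(y^*,y^{**},y_{v_0},\dots,y_{v_{n-1}})$ have their $(n-1)$-skeleta outside $\Sigma$. Their cocycle identities express $a^{y^*}-a^{y^{**}}$ as a coboundary. In general, since $n\ge2$, a generic third point is joined to both base points by segments that avoid $\Sigma$.

For $g\in O(k)$, invariance of the index gives $a^{y^*}(gy)=a^{g^{-1}y^*}(y)$. Hence the conditional law of $a$ is the same at $gy$ and at $y$. It follows that $(gy,a,gw)$ has the law of $(y,a,w)$.
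\end{proof}

\begin{proof}[Proof of \Cref{thm:main}, Part 1]
Use $2r$ Gaussian points for each $y_v$, one for each $w_f$, and one for each value of $b$. This takes $m_0$ noise points, which we call $z$. By \eqref{eq:a}, the first two kinds of output points are given by a map $\Phi(z)$ of the following form. Each output is one of boundedly many fixed bounded measurable functions, applied to boundedly many noise points. Each noise point enters boundedly many outputs. This proves the first assertion.

Approximate each of these functions in $L^2(\gamma)$, to within $\epsilon/2$, by a Lipschitz function. Since each noise point is used boundedly often, the resulting map $\Phi_\epsilon$ has a Lipschitz constant $L_\epsilon$ that does not depend on $X$. Moreover, $\E|\Phi-\Phi_\epsilon|\le\epsilon\sqrt d/2$.

Write the state as $(z,x)$, with $z$ in the $m_0$ added positions. Run three flows in succession. Contract $x$ by the factor $\epsilon/2$, follow the field $(0,\Phi_\epsilon(z))$ for unit time, and contract $z$ by the factor $\epsilon/2$. The result is $(0,\Phi_\epsilon(z))+\frac\epsilon2(z,x)$, whose error is at most $\epsilon\sqrt d$. This flow has $A(\bb)\le L_\epsilon+2\log(2/\epsilon)$.
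\end{proof}

\subsection{The obstruction}
Choose $\beta>0$ so small that the numbers
\[
\beta_1=3\beta,\qquad\beta_{i+1}=2\beta+(n+1)\kappa\beta_i
\]
satisfy $\beta_1\le\dots\le\beta_n\le\mu$. Call a face of dimension at most $n-1$ \emph{exceptional} for $y$ if its image comes within distance $\varrho$ of $\Sigma$. By general position, we can fix $\varrho>0$, independently of $X$, so that each such face is exceptional with probability at most $\beta/(2\Delta)$.

Let $M\subset\R^d$ be the set of clouds that encode some $(y,a,w)$, with $|y_v|\le1$ and $|w_f|=1$, such that
\begin{enumerate}
\item the $(n-1)$-skeleton avoids $\Sigma$, and $\delta a=\iota(y)$;
\item at most $\beta N$ faces are exceptional for $y$.
\end{enumerate}
The set $M$ is $O(k)$-invariant. Under $\pi$, the number of exceptional faces has mean at most $\beta N/2$. Its variance is $O(N)$, since disjoint faces are independent. Chebyshev's inequality gives $\pi(M^c)=O(1/N)$, and therefore
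\begin{equation}\label{eq:typical}
\int\dist(x,M)\,d\pi(x)=O(d^{-1/2}).
\end{equation}

\begin{proposition}\label{prop:obstruction}
There is $\eta>0$, independent of $X$, such that every continuous $H$-equivariant map $\Gamma:J\to\R^d$ satisfies $\max_{u\in J}\dist(\Gamma(u),M)\ge\eta\sqrt d$.
\end{proposition}
\begin{proof}
Since $d\le CN$, we can fix $\eta>0$ with
\begin{equation}\label{eq:eta}
9\eta^2d\le\beta N,\qquad36\,n\Delta\,\eta^2d/\varrho^2\le\beta N .
\end{equation}
Suppose that $\dist(\Gamma(u),M)<\eta\sqrt d$ for all $u$.

\emph{Step 1: rounding to $M$.} Subdivide $J$ barycentrically until $J/H$ is a simplicial complex and $\Gamma$ oscillates by less than $\eta\sqrt d$ on each simplex. For one vertex $u$ in each orbit, choose a point of $M$ within $\eta\sqrt d$ of $\Gamma(u)$, and extend the choice equivariantly. This gives data $(y(u),a(u))$ with $y(hu)=hy(u)$ and $a(hu)=a(u)$.

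The clouds at adjacent vertices $u,u'$ are within $3\eta\sqrt d$ of each other. Different values of $a(f)$ give points whose norms differ by at least one. Hence
\begin{equation}\label{eq:adjacent}
\wt(a(u)-a(u'))\le\beta N,\qquad\#\{v:|y_v(u)-y_v(u')|>\varrho/2\}\le36\eta^2d/\varrho^2 .
\end{equation}

\emph{Step 2: a cocycle on $(J/H)\times X$.} Perturb the values $y_v(u)$ by independent absolutely continuous vectors on orbit representatives, and extend equivariantly. Take the perturbations smaller than $\varrho/4$, and so small that no cochain $\iota(y(u))$ changes. Multi-affine interpolation on the cells $e\times f$ gives an equivariant map $J\times X\to Y$. The vertices of a cell lie in distinct orbits. By general position, we may therefore assume that the $(n-1)$-skeleton avoids $\Sigma$.

The columns of this map are $r$ sections of $(J\times X\times\CC^k)/H$. Their indices form an $n$-cocycle $\Theta$ on $(J/H)\times X$. By \eqref{eq:chern}, its restriction to $(J/H)\times\{v\}$ is not a coboundary. So $\Theta$ is not a coboundary.

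\emph{Step 3: all components but one are sparse.} The cochains of the product form the double complex $C^{i,l}=C^i(J/H)\otimes C^l(X)$, with differential $\mathsf D=\delta_J+(-1)^i\delta_X$. For $\phi\in C^{i,l}$, put $\norm\phi=\max_e\wt(\phi(e,\cdot))$. Then $\norm{\delta_J\phi}\le(n+1)\norm\phi$. Write $\Theta=\sum_{i=0}^n\Theta_i$ with $\Theta_i\in C^{i,n-i}$. We regard $a$ as an element of $C^{0,n-1}$. By the definition of $M$ and \eqref{eq:adjacent},
\[
\Theta_0=\delta_Xa,\qquad\norm{\delta_Ja}\le\beta N .
\]
Let $e$ be an $i$-simplex of $J$ with $i\ge1$, let $u$ be one of its vertices, and let $f$ be a face of $X$ of dimension $n-i\le n-1$. Suppose that $f$ is not exceptional for $y(u)$, and that $|y_v(u')-y_v(u)|\le\varrho/2$ for all vertices $v$ of $f$ and $u'$ of $e$, before the perturbation. Then the image of $e\times f$ stays within $3\varrho/4$ of the image of $f$ under $y(u)$. It avoids $\Sigma$, so its index is zero. Counting the other faces with \eqref{eq:eta} and \eqref{eq:adjacent} gives
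\[
\norm{\Theta_i}\le2\beta N\qquad(1\le i\le n).
\]

\emph{Step 4: descent.} We claim that, for each $1\le i\le n$, the cocycle $\Theta$ is cohomologous to
\[
\phi_i+\Theta_{i+1}+\dots+\Theta_n,\qquad\text{with }\phi_i\in C^{i,n-i},\quad\norm{\phi_i}\le\beta_iN .
\]
For $i=1$, subtract $\mathsf Da$, which gives $\phi_1=\Theta_1-\delta_Ja$. Suppose that the claim holds for $i$. The cocycle equation in bidegree $(i,n-i+1)$ reads $\delta_X\phi_i=0$. If $i<n$, apply \eqref{eq:fill} to $\phi_i(e,\cdot)$ for each $i$-simplex $e$ of $J/H$. This yields $\psi\in C^{i,n-i-1}$ with $(-1)^i\delta_X\psi=\phi_i$ and $\norm\psi\le\kappa\beta_iN$. Subtracting $\mathsf D\psi$ proves the claim for $i+1$, with $\phi_{i+1}=\Theta_{i+1}-\delta_J\psi$.

For $i=n$, each $\phi_n(e,\cdot)$ is a $0$-cocycle on the connected complex $X$, so it is constant. Its weight is at most $\mu N<N$, so it vanishes. Thus $\Theta$ is a coboundary, contrary to Step 2.
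\end{proof}

\subsection{From generators to maps on the test space}
\begin{lemma}\label{lem:morrey}
Let $\varphi:\R^D\to[0,\infty)$ be locally Lipschitz, and let $Z_0,\dots,Z_n$ be independent standard Gaussian vectors. There is a constant $C_n$, depending only on $n$, such that
\[
\E\max_{t\in S^n}\varphi\Big(\sum_lt_lZ_l\Big)\le\E\varphi(Z)+C_n\big(\E|\nabla\varphi(Z)|^{n+1}\big)^{1/(n+1)} .
\]
\end{lemma}
\begin{proof}
Put $Z(t)=\sum_lt_lZ_l$. By Morrey's inequality on $S^n$, the maximum of $\varphi(Z(t))$ is at most its average plus a constant times the $L^{n+1}(S^n)$ norm of its tangential gradient. Fix $t$ and an orthonormal basis $e_1,\dots,e_n$ of $t^\perp$. The tangential gradient has components $\langle\nabla\varphi(Z(t)),Z(e_i)\rangle$. The vectors $Z(t),Z(e_1),\dots,Z(e_n)$ are independent and standard Gaussian. So its norm is distributed as $|\nabla\varphi(Z)|$ times an independent $\chi_n$ variable. Take expectations, using Jensen's inequality and Fubini's theorem.
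\end{proof}

\begin{proof}[Proof of \Cref{thm:main}, Part 2]
Let $\varphi=\dist(F(\cdot),M)$. Then $|\nabla\varphi|\le\norm{\nabla F}_2$ almost everywhere, and \eqref{eq:typical} gives $\E\varphi\le\err(F)+O(d^{-1/2})$. For every realization of $Z_0,\dots,Z_n$, the map
\[
\Gamma(t_0h_0,\dots,t_nh_n)=F\Big(\sum_lt_l\,h_lZ_l\Big)
\]
is continuous and equivariant on $J$. For each of the $p^{n+1}$ tuples $(h_l)$, the vectors $h_lZ_l$ are independent and standard Gaussian. \Cref{prop:obstruction} and \Cref{lem:morrey} give
\[
\eta\sqrt d\le p^{n+1}\Big(\err(F)+O(d^{-1/2})+C_n\big(\E\norm{\nabla F}_2^{n+1}\big)^{1/(n+1)}\Big).
\]
Since $n+1\le2k+1$, this proves \eqref{eq:main} for large $d$, with a constant that we call $c_1\le1$.
\end{proof}

\begin{proof}[Proof of \Cref{thm:main}, Part 3]
Project each output point onto the ball of radius $p$. This preserves equivariance, and it does not increase the error, the range or the norm of the Jacobian. We take $c\le c_1/4$ small and $d$ large.

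\emph{The mean Jacobian.} Let $q=2k+1$ and $\ell=\E\norm{\nabla F}_2$, which we may assume finite. Put $\theta=c_1/(4+4\ell)$. Since $\norm{\nabla F}_{\rm F}\le\sqrt d\norm{\nabla F}_2$, \Cref{lem:smooth} gives $\err(P_\theta F)\le c_1\sqrt d/2$ and $\Lip(P_\theta F)\le p\sqrt d/\theta$. Also $\nabla P_\theta F=\cos\theta\,P_\theta\nabla F$, so $\E\norm{\nabla P_\theta F}_2\le\ell$. By Part 2,
\[
(c_1\sqrt d/2)^q\le\E\norm{\nabla P_\theta F}_2^q\le\ell\,(p\sqrt d/\theta)^{q-1}.
\]
Hence $(1+\ell)^q\ge c'\sqrt d$, and $\ell\ge c\,d^{1/(2q)}$.

\emph{The range.} Suppose that $F$ has range $R\le c\sqrt{d/\log d}$, and let $\varphi=\dist(F(\cdot),M)$. Since $\varphi\le2p\sqrt d$, we have $\E\varphi^2\le2p\sqrt d\,\E\varphi\le\eta^2d/8$. Changing one noise block changes $|F-x|^2$ by at most $4p^2R$ for every $x\in M$. The same then holds for $\varphi^2$. McDiarmid's inequality gives
\[
\mathbb P\big(\varphi\ge\eta\sqrt d/2\big)\le e^{-c'd/R^2}\le d^{-c'/c^2},
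\]
where $c'>0$ does not depend on $c$.

Draw independent noises $Z_0,\dots,Z_n$. Form a \emph{splice} by choosing $h_0,\dots,h_n\in H$, cutting the list of blocks into $n+1$ consecutive intervals, and using $h_lZ_l$ on the $l$-th interval. Each splice is standard Gaussian, and there are at most $p^{n+1}(m+1)^n$ of them. For small $c$, we can therefore fix a realization in which $\varphi<\eta\sqrt d/2$ at every splice.

For $u=(t_lh_l)_l\in J$, let $s_l=m(t_0^2+\dots+t_l^2)$ and $s_{-1}=0$. For $\alpha\in(0,1)$, let $Z(u,\alpha)$ be the splice that uses $h_lZ_l$ in block $i$ when $s_{l-1}<i-\alpha\le s_l$. The map
\[
\Gamma(u)=\int_0^1F(Z(u,\alpha))\,d\alpha
\]
is equivariant. It is continuous, because $F$ is bounded and nearby points $u$ give the same splice outside a small set of $\alpha$. For fixed $u$, at most $n$ blocks depend on $\alpha$. Hence
\[
\dist(\Gamma(u),M)<\eta\sqrt d/2+2p\sqrt{nR}<\eta\sqrt d\qquad\text{for all }u\in J,
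\]
which contradicts \Cref{prop:obstruction}.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
Equivariance never hurts the regression problem along a symmetric path, but it can hurt generation. For every nontrivial compact group acting on point clouds, there are invariant targets on which it raises the necessary Lipschitz constant from $O(1)$ to $\Theta(\sqrt d)$. Data augmentation does not avoid this cost, since it leaves the objective symmetric. One can avoid it by generating along a symmetry-breaking path and applying an independent random group element to the output. By convexity, this last step makes the law exactly invariant without increasing its error.

The results have limits. The targets are built from expanders, and we do not claim that natural data carry such obstructions. For flows, the optimal $A$ is determined only between $\frac12\log d$ and $\log d$, up to additive constants. For large groups, we do not know whether the Lipschitz bound $\omega(G)\sqrt d$ of \Cref{thm:upper} is attained. Finally, our theorems do not cover the full permutation group acting on points or on graphs. The case of graphs seems the most interesting one to settle next.

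\end{document}
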